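# The Complexity of the Subproblems Generated by the Cutting Angle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the Cutting Angle Method minimizes a maximum of $m$ min-type functions over the unit simplex. For arbitrary data this Subproblem is NP-hard. We study the instances that the method itself generates when it starts from the vertices of the simplex, solves every Subproblem exactly and stops at relative accuracy $\varepsilon$. In every dimension, and for every increasing positively homogeneous objective that is positive on the simplex, an optimal solution of such an instance uses only $O(\log m\,\log(2/\varepsilon))$ columns of the equivalent Dominating Subset with Minimal Weight Problem. The bound is sharp up to a factor of order $\log\log(1/\varepsilon)$, and it gives an exact algorithm with $m^{O(\log m\,\log(2/\varepsilon))}$ operations. Conversely, a polynomially long run at accuracy $2^{-O(K)}$ can decide any binary constraint satisfaction problem with $K$ constraints. Generated instances are therefore NP-hard under Turing reductions when $\varepsilon$ is exponentially small. For $\varepsilon\geqslant 1/m$ they are not NP-hard unless NP has quasi-polynomial algorithms, and not polynomially solvable unless FPT = W[1].

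**Mathematics Subject Classification:** 90C26; 90C27; 68Q25

**Key words:** Cutting Angle Method, Dominating Subset with Minimal Weight Problem, Global Optimization, NP-Hardness, Quasi-Polynomial Algorithm, Sparse Solutions

## 1. Introduction

The Cutting Angle Method [1, 3, 12] minimizes an increasing positively homogeneous (IPH) function of $n$ variables over the unit simplex. It keeps a lower approximation, described by a matrix with $m$ rows, and minimizes this approximation globally at every iteration. Algorithms for this Subproblem are given in [2–4]. In fixed dimension it can have on the order of $m^{\lfloor n/2\rfloor}$ local minima (see [5]). The closely related largest empty anchored box problem can be solved in time $\widetilde O(m^{5n/12})$ for fixed $n\geqslant4$ [6], and is W[1]-hard in the dimension [10].

Nuriyev [11] reformulated the Subproblem as the Dominating Subset with Minimal Weight (DSMW) Problem, stated that it is NP-complete, and proposed running the method with a heuristic solver. These worst-case results concern arbitrary matrices. The method, however, builds each new row at a global minimizer for the previous rows. What matters for the method is the complexity of these *generated* Subproblems.

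We treat runs that start from the vertices of the simplex and solve every Subproblem exactly. Our main result is that their optimal solutions are sparse. At relative accuracy $\varepsilon$, an optimal dominating subset uses $O(\log m\,\log(2/\varepsilon))$ columns, whatever the dimension and the objective (Theorem 1). This gives an exact algorithm that is quasi-polynomial whenever $1/\varepsilon$ is polynomial in $m$ (Theorem 5). We know of no earlier subexponential bound in this range when the dimension is unbounded.

The classical method need not converge, so we also treat a safeguarded version that terminates for every $\varepsilon>0$. For it the same bounds hold with $\varepsilon/\kappa$ in place of $\varepsilon$, where $\kappa$ is the ratio of the largest to the smallest vertex value of the objective.

We then show that the dependence on the accuracy is necessary. There are explicit IPH functions on which the method reaches a global minimizer after polynomially many iterations, although minimizing them is NP-hard (Theorem 4). On these functions, unless P = NP, a polynomial-time heuristic cannot replace the exact solver without a superpolynomial increase in the number of iterations. The idea of making the run of an algorithm solve a hard problem is familiar from the work of Disser and Skutella [7] on the simplex method.

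Sections 2 and 3 formulate the problem and transform it. Sections 4 and 5 prove the sparsity bound and its sharpness. Section 6 proves hardness, and Section 7 gives the algorithm.

## 2. Formulation of the Problem

Let $n\geqslant2$, let $e_1,\ldots,e_n$ be the unit vectors, and put
$$S=\Big\{x\geqslant0:\ \sum_i x_i=1\Big\}.$$
Consider a nonnegative matrix with nonzero rows $l^1,\ldots,l^m$, where $l^i$ is a positive multiple of $e_i$ for $i\leqslant n$. Write $p=m-n$.

**Subproblem**
$$\text{Minimize}\quad h(x)=\max_k\ \min_{i:\,l_i^k>0}l_i^kx_i\quad\text{subject to }x\in S.\tag{1}$$

Let $f:\mathbb R_+^n\to\mathbb R_+$ be IPH: it is nondecreasing in each variable, and $f(tx)=tf(x)$ for $t\geqslant0$. We always assume $f(e_i)>0$ for all $i$, and we put $\kappa=\max_if(e_i)/\min_if(e_i)$. Fix an accuracy $\varepsilon\in[0,1]$ and a threshold $\delta\in[0,1/(3n\kappa)]$.

CUTTING ANGLE METHOD.

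M1. Put $l^i=f(e_i)e_i$ for $i=1,\ldots,n$, and $j=1$.

M2. Find any optimal solution $x^j$ of (1) for the current rows. Let $\lambda_j$ be its value.

M3. Obtain $\bar x^j$ from $x^j$ by replacing the coordinates smaller than $\delta$ with zero. If $f(\bar x^j)\leqslant(1+\varepsilon)\lambda_j$, stop.

M4. Add the row $l^{n+j}$ with entries $f(\bar x^j)/\bar x_i^j$ where $\bar x_i^j>0$, and zeros elsewhere. Increase $j$ by one and go to M2.

The choice $\delta=0$ gives the classical method. We call the method *safeguarded* if $\delta>0$. Monotonicity and homogeneity give $h\leqslant f$, so $\lambda_j\leqslant\min_Sf$.

An instance of (1) is *generated at accuracy $\varepsilon$* if it occurs at step M2 of some run. A stopping test based on the best value found so far only shortens a run, so our upper bounds cover that test too.

## 3. Transformation of the Subproblem to Logarithmic Coordinates

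Put $a_i=1/l_i^i$, $A=\sum_ia_i$, and $a(T)=\sum_{i\in T}a_i$ for a set $T$ of columns. The *cost* of a point $v\in[0,\infty)^n$ is
$$\varphi(v)=\sum_ia_i\psi(v_i),\qquad\text{where }\psi(t)=1-e^{-t}.$$
Row $n+j$ defines a *cut* $c^j$. Its coordinates are $c_i^j=\ln(a_il_i^{n+j})$ if $l_i^{n+j}>0$, and $c_i^j=\infty$ otherwise. A cut $c$ *removes* $v$ if $v<c$, meaning strict inequality in every coordinate.

LEMMA 1. *The optimal solutions of* (1) *are the points*
$$x_i=\lambda a_ie^{-v_i},\qquad\lambda=1/(A-\varphi(v)),\tag{2}$$
*where $v$ is a cheapest point removed by no cut. The optimal value is $\lambda$. Each positive coordinate $v_i$ of such a point equals $c_i^j$ for some $j$.*

*Proof.* The substitution $y=x/h(x)$ turns (1) into the maximization of $\sum_iy_i$ subject to $y\geqslant0$ and $h(y)\leqslant1$. A maximizer has no zero coordinate, since such a coordinate could be increased slightly. The first $n$ rows say that $y_i\leqslant a_i$, so we may write $y_i=a_ie^{-v_i}$ with $v\geqslant0$. Then $\sum_iy_i=A-\varphi(v)$, and row $n+j$ says that $c^j$ does not remove $v$. Finally, a positive $v_i$ different from every $c_i^j$ could be decreased slightly. □

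This is the equivalence of [11, Theorem 4] in other coordinates. The DSMW matrix has the entries $u_i^j=a_i\psi(c_i^j)$ for finite $c_i^j$, and an element is chosen in column $i$ exactly when $v_i>0$. We then say that the solution *uses* column $i$.

EXAMPLE 1. Given a graph on $n$ vertices, put all $a_i=1$. For each edge add a row with entry $2$ at its endpoints and zeros elsewhere. The least cost is half the size of a smallest vertex cover. So (1) is NP-hard [9] even for entries $0,1,2$. The argument in [11] transforms DSMW *to* a hard problem, which does not by itself prove hardness, but this example confirms that the problem is hard.

We call the point $v^j$ corresponding to $x^j$ an *iterate*, and $r_j=\ln(f(\bar x^j)/\lambda_j)$ its *radius*. A run has the following two properties.

(P1) $v^j$ is a cheapest point not removed by $c^1,\ldots,c^{j-1}$.

(P2) If the cut $c^j$ is added, then $r_j>\ln(1+\varepsilon)$. For each $i$, either $c_i^j=v_i^j+r_j$, or $c_i^j=\infty$ and $v_i^j>1$.

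For the last assertion, (2) gives $x_i\geqslant e^{-v_i}/(n\kappa)$, so $x_i<\delta$ implies $e^{-v_i}<1/3$.

REMARK 1. If $\delta=0$, all cuts are finite, and none removes a sufficiently large multiple of $e_i$. Hence
$$\varphi(v^j)<\min_ia_i\qquad(\delta=0).\tag{3}$$
For $f(x)=\sum_ix_i$ this gives $\lambda_j<1/(n-1)$ for all $j$, although $\min_Sf=1$. The need to keep away from the coordinate hyperplanes is also known for Tuy's polyblock algorithm [13].

If $\delta,\varepsilon>0$, the method terminates. Indeed, $\lambda_ja_i\leqslant1$, so $v_i^j\leqslant\ln(1/\delta)$ in every column not zeroed at M3. By (P1) and (P2), two iterates with the same zeroed columns differ by more than $\ln(1+\varepsilon)$ in one of the other columns. At termination, the normalization of $\bar x^j$ to $S$ is optimal within the factor $(1+\varepsilon)/(1-n\delta)$.

## 4. Sparsity of Optimal Solutions

Fix a generated Subproblem with $p\geqslant1$. Let $v^1,\ldots,v^p$ be the iterates that produced its cuts, and let $v^{p+1}$ be any optimal solution. In this section "iterate" means one of these points. Define
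$$s(\varepsilon)=s_0+24\lceil\log_2(2/\varepsilon)\rceil\ln(2p),\qquad
s_0=\begin{cases}1,&\delta=0,\\ 8\log_2(2\kappa)\log_2(2p),&\delta>0.\end{cases}\tag{4}$$

THEOREM 1. *If $\varepsilon>0$, every iterate uses at most $s(\varepsilon)$ columns. In particular, so does every optimal solution of a Subproblem generated at accuracy $\varepsilon$.*

The idea is to go backwards in the run. If an iterate has many small coordinates, we can give up some of them and spend the saving on raising a random set of coordinates. The new point is cheaper, so an earlier cut removes it. That cut must have a small radius, and so its own iterate was already large on the random set. Since there are only $p$ cuts, one earlier iterate is large on almost all the coordinates in question.

LEMMA 2. *Let $w$ be an iterate, $J$ a set of columns and $\sigma>0$, with*
$$w_i\leqslant\sigma\quad\text{and}\quad\psi(2\sigma)\leqslant4\psi(w_i)\qquad\text{for all }i\in J.\tag{5}$$
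*Let $T$ be a set of columns with $a(T)<a(J)/4$. Then some earlier iterate $v$ satisfies $v_i\geqslant\min\{\sigma,1\}$ for every $i\in T$ and for every $i$ with $w_i\geqslant2\sigma$.*

*Proof.* Put $z_i=\max\{w_i,2\sigma\}$ on $T$, $z_i=0$ on $J\setminus T$, and $z_i=w_i$ elsewhere. Then
$$\varphi(z)-\varphi(w)\leqslant a(T)\psi(2\sigma)-\sum_{i\in J}a_i\psi(w_i)<0.$$
By (P1), $z$ is removed by the cut $c$ of an earlier iterate $v$. Let $r$ be its radius.

This cut does not remove $w$, so $z_i<c_i\leqslant w_i$ for some $i$. Such an $i$ lies in $J$, and (P2) gives $r\leqslant c_i\leqslant\sigma$. Every column named in the conclusion has $c_i>z_i\geqslant2\sigma$. By (P2), either $v_i>1$ or $v_i=c_i-r>\sigma$ there. □

For an integer $k\geqslant0$, let $N_k$ be the maximum over all iterates $v$ of the number of coordinates with $v_i\geqslant2^{-k}$.

LEMMA 3. *For every $\varepsilon\geqslant0$ and every $k$, we have $N_k\leqslant N_0+24k\ln(2p)$.*

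*Proof.* We use induction on $k$. Let $k\geqslant1$, and let $w$ attain $N_k>0$. Divide the counted columns into the classes
$$J_\ell=\{i:2^{\ell-k-1}\leqslant w_i<2^{\ell-k}\}\quad(1\leqslant\ell\leqslant k),\qquad J_{k+1}=\{i:w_i\geqslant1\}.\tag{6}$$
For $\ell\leqslant k$, the class $J_\ell$ satisfies (5) with $\sigma=2^{\ell-k}$, by concavity of $\psi$. The last class satisfies (5) with $\sigma=\max_iw_i$, since $4\psi(1)>1$.

Choose the class $J=J_\ell$ of largest weight $a(J_\ell)$, together with its $\sigma$. Let $Q$ be the union of the classes of index at most $\ell+1$. Then $a(Q)\leqslant(\ell+1)a(J)$, and all counted columns outside $Q$ have $w_i\geqslant2\sigma$.

Form $T$ by taking each column of $Q$ independently with probability $\pi=1/(8(\ell+1))$. The expectation of $a(T)$ is at most $a(J)/8$. By Markov's inequality, Lemma 2 applies with probability at least $1/2$. Hence one fixed earlier iterate $v$ satisfies its conclusion with probability at least $1/(2p)$.

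Let $E=\{i\in Q:v_i<\min\{\sigma,1\}\}$. The conclusion requires $T\cap E=\varnothing$, so $(1-\pi)^{|E|}\geqslant1/(2p)$. Therefore
$$|E|\leqslant8(\ell+1)\ln(2p).$$
Put $d=\min\{\ell,k\}\geqslant1$. Then $\ell+1\leqslant3d$ and $\min\{\sigma,1\}=2^{-(k-d)}$. The iterate $v$ is at least this large in every counted column outside $E$. Thus $N_k\leqslant N_{k-d}+24d\ln(2p)$, which completes the induction. □

It remains to bound $N_0$. For this we use the usual counting bound for covering designs.

LEMMA 4. *Let $C$ be a set of columns with weights $a_i\in[\alpha/\theta,\alpha]$, and let $q\geqslant0$ be an integer with $4\theta q\leqslant|C|$. If some iterate has cost at least $q\alpha$, then $p\geqslant2^q$.*

*Proof.* Assume $q\geqslant1$, and let $T\subseteq C$ have $q$ elements. Take a point $z$ that vanishes outside $T$ and exceeds all finite cut coordinates on $T$. Since $\varphi(z)<q\alpha$, some cut removes $z$. Let $v$ be the iterate of the first such cut.

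This cut is infinite on $T$, so $v_i>1$ on $T$. Also $\varphi(v)\leqslant\varphi(z)<q\alpha$ by (P1). Since $\psi(1)>1/2$, fewer than $2\theta q\leqslant|C|/2$ columns of $C$ have $v_i>1$. So one iterate serves at most a fraction $2^{-q}$ of the sets $T$. □

*Proof of Theorem 1.* We first show that $N_0\leqslant s_0$. For $\delta=0$ this follows from (3) and $2\psi(1)>1$.

For $\delta>0$, take an iterate $w$. Split the columns with $w_i\geqslant1$ into at most $\log_2(2\kappa)$ groups, each with weights in an interval $[\alpha/2,\alpha]$. A group $C$ contributes at least $|C|\alpha/4$ to $\varphi(w)$. Lemma 4 with $\theta=2$ and $q=\lfloor|C|/8\rfloor$ gives $|C|<8\log_2(2p)$. Hence $N_0\leqslant s_0$. This part of the proof also holds for $\varepsilon=0$.

By Lemma 1 and (P2), every positive coordinate of an iterate exceeds $\ln(1+\varepsilon)\geqslant\varepsilon/2$. Now apply Lemma 3 with $k=\lceil\log_2(2/\varepsilon)\rceil$. □

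In high dimension the bound improves further when $\kappa$ is bounded.

THEOREM 2. *If $\varepsilon>0$ and $n\geqslant s(\varepsilon)^2$, every iterate uses at most*
$$4\kappa\big(\lceil\log_2(2/\varepsilon)\rceil+1\big)\Big(1+\frac{2\ln p}{\ln n}\Big)$$
*columns.*

*Proof.* Let $J$ be a nonempty class (6) of an iterate, with $k=\lceil\log_2(2/\varepsilon)\rceil$. Let $q$ be the largest integer with $4\kappa q<|J|$. By Lemma 2, every set of $q$ columns lies in the support of an earlier iterate. By Theorem 1, one support contains at most a fraction $(s(\varepsilon)/n)^q\leqslant n^{-q/2}$ of these sets. So $q\leqslant2\ln p/\ln n$. Sum $|J|\leqslant4\kappa(q+1)$ over the $k+1$ classes. □

The same counting shows that progress is slow on every objective with bounded $\kappa$.

COROLLARY 1. *In any run, $\lambda_{p+1}\geqslant\frac43\lambda_1$ implies $p\geqslant2^{\lfloor n/(4\kappa)\rfloor}$.*

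*Proof.* Since $\lambda_1=1/A$, formula (2) gives $\varphi(v^{p+1})\geqslant A/4\geqslant n\max_ia_i/(4\kappa)$. Apply Lemma 4 to all columns, with $\theta=\kappa$. □

## 5. Sharpness of the Sparsity Bounds

We first describe a way to construct objectives. Fix weights $a_i>0$. Let $G(v)$ be built by maxima and minima from terms $\gamma-v_i$ with constants $\gamma$, and put
$$g(v)=\max\Big\{\max_i(-v_i),\ \min\big\{G(v),\ \min_i(\ln2-v_i)\big\}\Big\}.\tag{7}$$
Replacing each term $\gamma-v_i$ in (7) by $e^\gamma x_i/a_i$ gives an IPH function $f$. Its second part vanishes at the vertices of $S$, so $f(e_i)=1/a_i$.

By (2), an iterate $v$ with all coordinates at most $1$ has radius $g(v)$. This radius equals $G(v)$ whenever $0\leqslant G(v)\leqslant\ln2-\max_iv_i$. If $G(v)\leqslant0$, the method stops at a global minimizer.

Both of our constructions use points $0=b^1\leqslant\cdots\leqslant b^{K+1}=w$. The *level* of a point $v$ is the largest $t$ with $v\geqslant b^t$. We write $\mathbf 1=(1,\ldots,1)$.

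THEOREM 3. *Let $K,q\geqslant1$ and $n\geqslant(K+3)q$ be integers, and let $\varepsilon=2^{-K}/(4q)$. There is an IPH function with $\kappa=1$ on which every run adds at most $K\binom{n+3q}{3q}$ rows and ends with a solution that uses $Kq$ columns.*

*Proof.* Put $a_i=1$, $\sigma_t=2^{-t}/(4q)$ for $t\leqslant K$, and $\sigma_{K+1}=0$. Obtain $b^{t+1}$ from $b^t$ by raising $q$ zero coordinates to $\sigma_t$. In (7) take
$$G(v)=\min_{1\leqslant t\leqslant K+1}\ \max_i\,(b_i^t+\sigma_t-v_i).$$
We prove by induction along the run that an iterate $v$ of level $t\leqslant K$ lies in $\sigma_t\mathbb Z^n$, has radius $\sigma_t$, and has a cut that does not remove $w$.

Since $w$ has not been removed, $\varphi(v)\leqslant\varphi(w)<1/4$, and so $e^{-v_i}>3/4$ for all $i$. Also $\varphi(w)-\varphi(b^t)\leqslant2q\sigma_t$. Hence
$$\|v-b^t\|_1\leqslant3q\sigma_t.\tag{8}$$

Round $v$ down to $v'\in\sigma_t\mathbb Z^n$, and suppose $v'\ne v$. Then $v'$ is cheaper than $v$, so it has been removed. Let $u+\sigma_{t'}\mathbf 1$ be the first cut that removed it, where $u$ is an iterate of level $t'$. If $t'\leqslant t$, this cut lies in $\sigma_t\mathbb Z^n$ and also removes $v$, which is impossible. If $t'>t$, then $v'\leqslant u$, because both points lie in $\sigma_{t'}\mathbb Z^n$. Now (P1) gives $v'=u$, so $v\geqslant b^{t'}$, which is also impossible. Thus $v\in\sigma_t\mathbb Z^n$.

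By (8), $v$ uses at most $(K+2)q<n$ columns. So the term of $G(v)$ with index $t'\leqslant t$ equals $\sigma_{t'}$. Since $v\not\geqslant b^{t+1}$, some $i$ has $v_i+\sigma_t\leqslant b_i^{t+1}$. Hence the remaining terms are at least $\sigma_t$, the radius is $\sigma_t$, and the cut does not remove $w$. This completes the induction.

The iterates are distinct, so by (8) each level $t\leqslant K$ contains at most $\binom{n+3q}{3q}$ of them. The first iterate of level $K+1$ is $w$ itself, and $G(w)\leqslant0$. □

Let $q\leqslant2^K$, so that $\log(1/\varepsilon)=\Theta(K)$. For $n=(K+3)q$ we have $\log m=O(q\log(K+1))$, so Theorem 1 is sharp up to a factor $O(\log\log(1/\varepsilon))$. For large $n$ we have $\log m=O(q\log n)$, so Theorem 2 is sharp up to a constant factor when $\kappa$ is bounded.

## 6. Complexity of the Generated Subproblem

A *binary constraint satisfaction problem* has variables with values in $\{0,\ldots,D-1\}$ and $K$ constraints. Constraint $t$ requires the values of two distinct variables to form a pair in a given relation $R_t$. The question is whether all constraints can be satisfied.

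THEOREM 4. *Given such a problem, one can construct, in time polynomial in $K$ and $D$, an IPH function $f$ with $\kappa<3$ and a rational number $\lambda^*$. The function is given by a max-min formula with rational coefficients, and the following hold.*

(a) *The problem is satisfiable if and only if $\min_Sf=\lambda^*$.*

(b) *For every $\varepsilon\in[0,10^{-7K}]$ and every admissible $\delta$, every run on $f$ stops at a global minimizer. The number of iterations and the bit lengths of all rows are polynomial in $K$ and $D$.*

The run will approach a point $w$ in $K$ levels of decreasing scale. At each level it leaves behind some points that are only slightly cheaper than $w$. These are visited near the end of the run, and their cuts form the given problem in a small neighbourhood of $w$.

### 6.1. CONSTRUCTION OF THE FUNCTION

By enlarging $D$ and keeping the relations, we may assume that $D\geqslant K$ and that $D$ exceeds a large absolute constant.

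*Clauses.* Introduce an unknown $X_i\geqslant0$ for each variable $i$, and let $d_i\geqslant1$ be the number of constraints containing it. For each constraint introduce one more unknown $X_z\geqslant0$, with $d_z=1$. We write $i,i',z$ for the three indices belonging to constraint $t$.

For every $t$ and all integers $\mu,\mu'\geqslant0$ with $\mu+\mu'\leqslant2D$, impose the clause
$$X_i\geqslant\mu+1\quad\text{or}\quad X_{i'}\geqslant\mu'+1\quad\text{or}\quad X_z\geqslant2D-\mu-\mu'+\chi_t(\mu,\mu'),\tag{9}$$
where $\chi_t$ is $0$ on $R_t$ and $1$ elsewhere. All thresholds lie between $1$ and $2D+1$. Let $W$ be the minimum of
$$\sum_\nu d_\nu X_\nu=\sum_t(X_i+X_{i'}+X_z)$$
subject to the clauses.

Taking $\mu=\lfloor X_i\rfloor$ and $\mu'=\lfloor X_{i'}\rfloor$ shows that summand $t$ is at least $2D+\chi_t(\mu,\mu')$. This is immediate if $\mu+\mu'>2D$, and follows from (9) otherwise. Conversely, any assignment of the variables satisfies all clauses if we put $X_z=2D-X_i-X_{i'}+\chi_t(X_i,X_{i'})$. Hence $W\leqslant(2D+1)K$, and $W=2DK$ exactly when the problem is satisfiable.

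*Columns and levels.* Take one column of weight $1$ for each unknown. Take one column $\alpha$ for each clause, with a weight to be fixed in (10). Then $n=\Theta(KD^2)$. Put
$$\beta=10^{-7},\qquad\sigma_t=\ln(1+\beta^t)\ \ (t\leqslant K),\qquad\sigma_{K+1}=0,\qquad\tau=\frac{\beta^K}{100(2D+1)K},$$
$$b^1=0,\qquad b^{t+1}=b^t+\sigma_t(600e_i+201e_{i'}+100e_z),\qquad w=b^{K+1}.$$
Note that $\|w-b^{t+1}\|_1\leqslant10^{-4}\sigma_t$.

A point $v\geqslant w$ represents the unknowns $X_\nu=(\psi(v_\nu)-\psi(w_\nu))/(d_\nu\tau)$. The least cost of such a point satisfying all clauses is $\varphi^*=\varphi(w)+\tau W$. Let $v^*$ attain it.

In terms of $v$, a clause reads "$v_i\geqslant\gamma_1$ or $v_{i'}\geqslant\gamma_2$ or $v_z\geqslant\gamma_3$". Each threshold exceeds the corresponding coordinate of $w$ by at most $\sigma_K/50$. For this clause define $\rho_1,\rho_2,\rho_3$ by
$$(\gamma_1,\gamma_2,\gamma_3)=(b_i^t,b_{i'}^t,b_z^t)+\sigma_t(\rho_1+\rho_3,\ \rho_2+\rho_3,\ \rho_3).$$
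These three numbers are within $0.03$ of $500$, $101$ and $100$, respectively.

*Nodes.* Table 1 lists the *nodes* of level $t$ in the local coordinates $(v-b^t)/\sigma_t$. There are three nodes $O,M_1,M_2$, and three nodes $P_1,P_2,P_3$ for each clause $\alpha$ of constraint $t$. Coordinates not shown are zero. Each node $u$ has a *planned radius* $r(u)$ and a *planned cut* $u+r(u)\mathbf 1$.

*Table 1.* Nodes of level $t$, in columns $(i,i',z,\alpha)$. Entries marked $\approx$ are correct to within $0.1$.

| Node | Position | $r(u)/\sigma_t$ | Planned cut | Local cost |
|---|---|---|---|---|
| $O$ | $(0,0,0,0)$ | $600$ | $(600,600,600,600)$ | $0$ |
| $M_1$ | $(600,0,0,0)$ | $201$ | $(801,201,201,201)$ | $600$ |
| $M_2$ | $(600,201,0,0)$ | $100$ | $(700,301,100,100)$ | $801$ |
| $P_1$ | $(0,0,0,600)$ | $\rho_1$ | $\approx(500,500,500,1100)$ | $300$ |
| $P_2$ | $(\rho_1,0,0,600)$ | $\rho_2$ | $\approx(601,101,101,701)$ | $800$ |
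| $P_3$ | $(\rho_1,\rho_2,0,600)$ | $\rho_3$ | $\approx(600,201,100,700)$ | $901$ |

We call $O,M_1,M_2,b^{t+1}$ and $O,P_1,P_2,P_3$ *chains*. The successor of a member $u$ is obtained by raising one coordinate by $r(u)$. We call it the *step coordinate* of $u$. Planned radii decrease along each chain. The planned cut of $P_3$ has exactly the coordinates $\gamma_1,\gamma_2,\gamma_3$ in columns $i,i',z$.

Define the weight $a_\alpha$ by
$$\varphi(P_3)=\varphi(w)-t\tau.\tag{10}$$
All nodes and $w$ lie in $[0,10^{-3}]^n$, where $0.999\leqslant\psi'\leqslant1$. Outside column $\alpha$, the cost of $w$ exceeds that of $P_3$ by between $299\sigma_t$ and $301\sigma_t$. So $0.49\leqslant a_\alpha\leqslant0.51$. In particular $\kappa<3$, and all partial derivatives of $\varphi$ on this cube lie in $[0.48,1]$.

The last column of Table 1 gives $(\varphi(u)-\varphi(b^t))/\sigma_t$ to within $10$. The corresponding value for $b^{t+1}$ is $901$. Together with (10), this gives the following ordering.

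(C) Every node is cheaper than $w$. A node of level $t$ that is not of type $P_3$ is cheaper than $b^{t+1}$. A node of type $P_3$ is more expensive than every node of higher level.

*The function.* Define $f$ by (7) with $G=\max\{L,B\}$, where
$$L(v)=\max_{\text{nodes }u}\ \min_\nu\,(u_\nu+r(u)-v_\nu),\qquad B(v)=\min_{1\leqslant t\leqslant K+1}\ \max_\nu\,(b_\nu^t+2\sigma_t-v_\nu).$$
Put $\lambda^*=1/(A-\varphi(w)-2DK\tau)$. The weights, the number $\lambda^*$ and the exponentials of all constants in $G$ are rationals computable in polynomial time.

### 6.2. ANALYSIS OF THE RUN

*Proof of Theorem 4.* Call a node *visited* once it has been an iterate. We prove two assertions by induction, for as long as the iterates have level at most $K$.

(I) An iterate that is a node has its planned radius. Any other iterate of level $t$ has radius $2\sigma_t$.

(II) The cuts made so far remove neither $v^*$ nor any unvisited node.

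Let $v$ be the next iterate. By (II) and (P1),
$$\varphi(v)\leqslant\varphi^*,\qquad\text{and every node cheaper than }v\text{ has been visited.}\tag{11}$$
For each $t\leqslant K$ we have
$$\varphi^*\leqslant\varphi(b^{t+1})+\sigma_t\leqslant\varphi(b^t)+902\sigma_t.\tag{12}$$
Taking $t=1$ shows that $v\in[0,10^{-3}]^n$. Suppose now that $v$ has level $t\leqslant K$. Then (11) and (12) give
$$\|v-b^t\|_1\leqslant2000\sigma_t.\tag{13}$$

*Step 1. The length of the run.* By (I), of two iterates of the same level $t$, the later exceeds the earlier by at least $2\sigma_t$ in some coordinate. So the integer vectors $\lfloor(v-b^t)/(2\sigma_t)\rfloor$ are distinct. By (13), there have been at most $K(n+1)^{1000}$ iterates.

The run so far is also a run with $\varepsilon=\beta^K$ and $\delta=0$. By Theorem 1, $v$ uses $O(K\log D)$ columns. Since $n=\Theta(KD^2)$ and $D$ is large, $v$ has a zero coordinate.

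*Step 2. Let $u$ be $b^{t+1}$ or an unvisited node of level $t$. If $u<v+2\sigma_t\mathbf 1$, then $u\leqslant v$.*

By (11) and (12), $\varphi(v)\leqslant\varphi(u)+\sigma_t$. Since $v\geqslant b^t$, at most three coordinates of $v-u$ are negative, and each exceeds $-2\sigma_t$. It follows that $\varphi(v)>\varphi(u)-6\sigma_t$ and $v<u+15\sigma_t\mathbf 1$.

Every predecessor $u'$ of $u$ in its chain costs at most $\varphi(u)-48\sigma_t$, so it has been visited. Its cut agrees with $u$ in the step coordinate of $u'$, and exceeds $u$ by at least $99\sigma_t$ in every other coordinate. This cut does not remove $v$, so $v$ is at least $u$ in that step coordinate. Taking all predecessors gives $u\leqslant v$.

As $v$ has level $t$, we conclude that
$$b^{t+1}\not<v+2\sigma_t\mathbf 1.\tag{14}$$

*Step 3. Assertion* (I). Since $v$ has a zero coordinate, the term of $B(v)$ with index $t'\leqslant t$ equals $2\sigma_{t'}$. By (14), the other terms are at least $2\sigma_t$. So $B(v)=2\sigma_t$.

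Let $r\geqslant2\sigma_t$ be the radius that (I) claims for $v$. If $v$ is a node, then $L(v)\geqslant r$. It therefore suffices, in both cases, to prove $L(v)\leqslant r$.

Suppose that $v+r\mathbf 1<c$ for the planned cut $c$ of a node $u$. Then $c$ has not been made, so $u$ is unvisited and $\varphi(u)\geqslant\varphi(v)$. A column in which $u$ vanishes shows that $r(u)>r$. Hence $u$ has level $t'\leqslant t$.

If $t'<t$, then $u$ has type $P_3$ by (C). In the column $z$ of constraint $t'$ we have $v_z\geqslant b_z^{t'+1}=w_z$ and $c_z\leqslant w_z+\sigma_K/50$. This contradicts $v_z+r<c_z$.

If $t'=t$, then $v$ is neither $u$ nor a predecessor of $u$, because $r<r(u)$. We go along the chain of $u$, starting from $v\geqslant O$. Suppose $v\geqslant u'$ for a predecessor $u'$. Then $u'$ is cheaper than $v$, so its cut $c'$ has been made, and $v_\nu\geqslant c'_\nu$ for some $\nu$. This gives $c_\nu>c'_\nu+2\sigma_t$. By Table 1, only the step coordinate of $u'$ satisfies this inequality. So $v$ is at least the successor of $u'$. In the end we obtain $v\geqslant u$ and $v\ne u$, which contradicts $\varphi(u)\geqslant\varphi(v)$.

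*Step 4. Assertion* (II). Let $c$ be the new cut. By (C) and (11), an unvisited node of level $t'<t$ has type $P_3$. Its clause coordinate is $600\sigma_{t'}$, whereas by (13) the cut $c$ is at most $2600\sigma_t$ in that column. So such a node is not removed.

Suppose that $v$ is not a node. An unvisited node of level $t$ removed by $c$ would be cheaper than $v$ by Step 2, contrary to (11). Nodes of higher level and the point $v^*$ are at least $b^{t+1}$, so by (14) they are not removed.

Suppose that $v$ is a node. By Table 1, the other nodes of level $t$ removed by $c$ are the predecessors of $v$, together with $M_1$ if $v=P_2$, and $M_1,M_2$ if $v=P_3$. All are cheaper than $v$, and hence visited. If $v$ is not of type $P_3$, then $c$ does not remove $b^{t+1}$, and so it removes neither $v^*$ nor a node of higher level. If $v$ has type $P_3$, all nodes of higher level have been visited, by (C). In that case $v^*$ is not removed because it satisfies the clause. This completes the induction.

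*Step 5. The end of the run.* All radii in (I) exceed $\ln(1+\varepsilon)$. So by Step 1 the run reaches an iterate $v\geqslant w$ after polynomially many iterations. By (C) and (11), all nodes have then been visited, which gives $L(v)\leqslant0$. Also $B(v)\leqslant0$. The method therefore stops at a global minimizer.

Since $\varphi(v)\leqslant\varphi^*\leqslant\varphi(w)+\beta^K/100$, we have $v<w+\sigma_K\mathbf 1$. The cut of a node $P_3$ exceeds $w$ by at least $99\sigma_K$ outside the columns $i,i',z$ of its clause. As it does not remove $v$, the point $v$ satisfies that clause. Hence $\varphi(v)=\varphi^*$ and $\min_Sf=1/(A-\varphi^*)$, which proves (a).

By Lemma 1 and (P2), each coordinate of $c^j$ is a sum of at most $j$ radii of the kinds listed in (I). So all rows have polynomial bit length, which proves (b). □

COROLLARY 2. *The following hold for both the classical and the safeguarded method, even when $\kappa<3$.*

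(a) *Solving the Subproblems generated at accuracy $\varepsilon\geqslant2^{-m}$ is NP-hard under polynomial-time Turing reductions.*

(b) *If the Subproblems generated at accuracy $\varepsilon\geqslant1/m$ can be solved in polynomial time, then* FPT = W[1].

(c) *Unless* P = NP*, no deterministic variant whose iterations each take time polynomial in the size of $f$ reaches a global minimizer of all functions of Theorem* 4 *in polynomially many iterations.*

*Proof.* Graph 3-colourability is an NP-complete [9] binary constraint satisfaction problem. A solver for generated Subproblems allows us to carry out the run of Theorem 4 with $\varepsilon=10^{-7K}\geqslant2^{-n}$. This proves (a). For (c), run the variant and compare its best value with $\lambda^*$.

For (b), deciding whether a graph has a $k$-clique is W[1]-complete [8], and is a problem with $K=\binom k2$ constraints. Enlarge $D$ to at least $10^{7K}$, so that $\varepsilon=10^{-7K}\geqslant1/m$. The whole run then takes time polynomial in $10^{7K}$ and the size of the graph. □

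## 7. An Exact Solution of the Generated Subproblem

The input of the following algorithm is the matrix $(l_i^k)$ and a bound $s$.

ALGORITHM A.

A1. Perform A2 and A3 for every choice of at most $s$ positive entries in rows $n+1,\ldots,m$, with no two in the same column.

A2. Put $y_i=1/l_i^k$ if the entry $l_i^k$ is chosen. Put $y_i=a_i$ in the remaining columns.

A3. If $h(y)\leqslant1$ and $\sum_iy_i$ is the largest such sum so far, store $y$.

A4. Output $x=y/\sum_iy_i$ for the stored vector $y$.

THEOREM 5. *Consider a Subproblem generated at accuracy $\varepsilon$. Put $\bar\kappa=1$ for the classical method and $\bar\kappa=\kappa$ for the safeguarded method.*

(a) *If $\varepsilon>0$, it can be solved exactly in $m^{O(\log m\,\log(2\bar\kappa/\varepsilon))}$ arithmetic operations.*

(b) *If in addition $\kappa=O(1)$, $m=n^{O(1)}$ and $n\geqslant s(\varepsilon)^2$, then $m^{O(\log(2/\varepsilon))}$ operations suffice.*

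(c) *For every $\varepsilon\geqslant0$ and $\eta\in(0,1]$, a point $x\in S$ with $h(x)\leqslant(1+\eta)\min_Sh$ can be found in $m^{O(\log m\,\log(2\bar\kappa/\eta))}$ operations.*

*For rational data, the numbers involved have length polynomial in the input size.*

*Proof.* The case $p=0$ is immediate from Lemma 1. Otherwise Algorithm A examines at most $(np+1)^s\leqslant m^{2s}$ choices, and each takes $O(mn)$ operations. By Lemma 1 and Theorem 1, the choices include an optimal solution when $s=s(\varepsilon)$. This proves (a). Taking $s$ from Theorem 2 proves (b).

For (c), take $s=s(\eta)$, and in A2 put $y_i=a_i/(1+\eta)$ in the remaining columns. Lemma 3 and the bound $N_0\leqslant s_0$ do not depend on $\varepsilon$. So an optimal $v$ has at most $s(\eta)$ coordinates larger than $\ln(1+\eta)$. Choose the entries that define these coordinates, and let $y_i^*=a_ie^{-v_i}$. The resulting vector satisfies $y^*/(1+\eta)\leqslant y\leqslant y^*$. Hence $h(y)\leqslant1$, and the output satisfies $h(x)\leqslant(1+\eta)/\sum_iy_i^*=(1+\eta)\min_Sh$. □

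COROLLARY 3. *Generated Subproblems with $\log(2\bar\kappa/\varepsilon)\leqslant(\log m)^{O(1)}$ are not NP-hard unless every problem in* NP *has a quasi-polynomial algorithm.*

## 8. Conclusion

The complexity of the Subproblems that the exact Cutting Angle Method generates is governed by the accuracy. When $\bar\kappa/\varepsilon$ is polynomial in $m$, their optimal solutions use $O(\log^2m)$ columns and can be found in quasi-polynomial time in every dimension. Polynomial time in this range would imply FPT = W[1]. At exponentially small $\varepsilon$ the generated Subproblems are NP-hard.

The upper bounds use the start from the vertices and the exactness of all earlier iterates. They make no claim about runs with extra starting points or heuristic iterates. We have not optimized the constants, and Algorithm A is intended as a complexity bound rather than a practical solver. It remains open whether the factor $\log\log(1/\varepsilon)$ between Theorems 1 and 3 can be removed.
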